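# The Sample Complexity of Learning to Guide Random Search

Claude

*Autonomous unpublished manuscript*

## Abstract

We study derivative-free minimization of a smooth function on $\mathbb R^d$ that depends on its input through an unknown nonlinear map into $\mathbb R^n$. Sener and Koltun learn this map during the search and state a bound on the mean squared gradient with leading term $d^{1/2}n^{2/3}T^{-1/3}$. We remove the ambient dimension from this term. If the map is one of $e^p$ candidates, then
$$O\big(n^2\epsilon^{-6}+d\sqrt{np}\,\epsilon^{-5}+dp\,\epsilon^{-4}\big)$$
noisy evaluations suffice to find an $\epsilon$-stationary point, with no model of the outer function. The first term is the cost of random search on a known manifold. For large $d$ and $p$, we prove that the better of this method and plain random search is minimax optimal up to absolute constants. If the outer function also belongs to a known family, the rate improves from $T^{-1/3}$ to $T^{-1/2}$.

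## 1 Introduction

Many objectives in control and engineering can only be evaluated through a noisy simulator. Random search handles them by estimating gradients from perturbed evaluations, but it pays for every input dimension. After $T$ evaluations in $\mathbb R^d$, its guarantee on the mean squared gradient is of order $d^{2/3}T^{-1/3}$.

Suppose that the objective factors as $f=g\circ r$, where $r:\mathbb R^d\to\mathbb R^n$ is nonlinear and $n\ll d$. Each gradient then lies in an $n$-dimensional tangent space that moves with the iterate. If $r$ is known, searching in that space gives the rate $n^{2/3}T^{-1/3}$. Usually we only have a family of candidates for $r$. *How many additional evaluations does it take to learn the manifold while optimizing?*

Sener and Koltun (2020) introduced this problem. For their Learned Manifold Random Search (LMRS), their Theorem 1 states the rate
$$O\big(d^{1/2}T^{-1}+d^{1/2}n\,T^{-1/2}+d^{1/2}n^{2/3}T^{-1/3}\big).\tag{1}$$
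Here learning multiplies the known-manifold rate by $\sqrt d$, however long the method runs. The later guarantees that we know of concern linear subspaces, externally supplied subspaces, or exact evaluations (Section 5).

We show that the cost of learning is additive and of lower order. For a family of $e^p$ maps, we obtain the rate
$$O\big(n^{2/3}T^{-1/3}+(d^2np)^{1/5}T^{-2/5}+(dp)^{1/2}T^{-1/2}\big).\tag{2}$$
This is at least as good as (1) once $T\ge p^3/n^4$, and it is smaller by a factor $\sqrt d$ for large $T$. We then prove a lower bound that matches all three terms in high dimension. The lower bound also explains why $p$ appears: with independent noise, (1) cannot hold with constants that are independent of the family.

## 2 Preliminaries

We minimize $f(x)=\mathbb E_\xi F(x,\xi)$ over $\mathbb R^d$. We assume that $f$ is $L$-Lipschitz and $\mu$-smooth (its gradient is $\mu$-Lipschitz), and that $f(0)-\inf f\le\Delta$. A point is $\epsilon$-stationary if $\|\nabla f(x)\|\le\epsilon$. The letter $C$ denotes absolute constants that may change from line to line.

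By default, the noise is **independent**. Every evaluation uses a fresh $\xi$, and
$$\mathbb E\,e^{t(F(x,\xi)-f(x))}\le e^{t^2\sigma^2/2}\qquad\text{for all }x,t.$$
Sener and Koltun assume $|F|\le\Omega$, which gives our conditions with $\sigma=\Omega$ and $\Delta=2\Omega$.

Their variance calculation uses independent noise, while their main text writes the same $\xi$ in both evaluations of a pair. Our upper bounds also cover this **shared** noise. In that case we assume, as they do, that each $F(\cdot,\xi)$ is $L$-Lipschitz, and we set $\sigma=0$ in the formulas.

Fix a radius $\delta>0$. A *probe* of an $m$-dimensional subspace at $x$ is
$$X=\frac m{2\delta}\big(F(x+\delta s,\xi)-F(x-\delta s,\xi')\big)s,$$
where $s$ is uniform on the unit sphere of the subspace. For $m=0$ we set $X=0$. The following standard properties are verified in Appendix A.1.

**Lemma 1.** *Let $V_m=C_0(L^2+m\sigma^2/\delta^2)$, where $C_0\ge1$ is a suitable absolute constant. Let $P$ be the orthogonal projection onto the subspace, and let $\bar w=\mathbb EX$. Then $\|\bar w\|\le L$ and $\|\bar w-P\nabla f(x)\|\le\mu\delta$. For every vector $b$,*
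$$\mathbb E\langle X,b\rangle^2\le V_m\|b\|^2,\qquad\text{and}\qquad \mathbb E\,e^{\langle X-\bar w,b\rangle}\le e^{V_m\|b\|^2}\ \text{ if }V_m\|b\|^2\le1.$$

## 3 Guiding Random Search with Exponential Weights

We are given differentiable maps $r(\cdot;\theta):\mathbb R^d\to\mathbb R^n$, indexed by a set $\Theta$ with $|\Theta|\le e^p$ and $p\ge1$. Let $P_\theta(x)$ be the orthogonal projection onto the span of the gradients of the components of $r(\cdot;\theta)$ at $x$. Our structural assumption is that some unknown $\theta^\star$ satisfies
$$\|\nabla f(x)-P_{\theta^\star}(x)\nabla f(x)\|\le\zeta\qquad\text{for all }x.\tag{3}$$
If $f=g(r(\cdot;\theta^\star))$ for any differentiable $g$, then (3) holds with $\zeta=0$. The tolerance $\zeta$ allows us to discretize continuous families (Section 4).

We begin with the easier case in which $g$ is also modeled, then drop that requirement, and finally turn to lower bounds.

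### 3.1 Warm-up: A Model for the Whole Objective

LMRS uses parametric families for both $r$ and $g$. Suppose accordingly that $\theta$ indexes complete models $f_\theta$, each $L$-Lipschitz, $\mu$-smooth and bounded below. Suppose also that $\|\nabla f_{\theta^\star}-\nabla f\|\le\zeta$ everywhere.

Start from the uniform distribution $\pi_0$. At step $t$, choose $x^t$ with
$$\Big\|\sum_\theta\pi_{t-1}(\theta)\nabla f_\theta(x^t)\Big\|\le\mu\delta.$$
Gradient descent on the averaged model finds such a point without evaluating $F$. Take one probe $X$ of $\mathbb R^d$ at $x^t$, and set
$$\pi_t(\theta)\propto\pi_{t-1}(\theta)\exp\big(-\|X-\nabla f_\theta(x^t)\|^2/(8V_d)\big).$$
The idea of optimizing an online learner's averaged model comes from Dong et al. (2021).

**Proposition 1.** *After $K$ steps,*
$$\frac1K\sum_{t=1}^K\mathbb E\|\nabla f(x^t)\|^2\le C\Big(\mu^2\delta^2+\zeta^2+\frac{pV_d}K\Big).$$
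*For $\zeta=0$ and a suitable $\delta$, this is $O(\sigma\mu\sqrt{dp/T}+L^2p/T)$, where $T=2K$.*

### 3.2 Learning the Manifold Alone

When $g$ is arbitrary, we score a candidate by the squared norm of the part of the gradient that its tangent space captures. We estimate this score by correlating two independent batches of probes, which is cheaper than estimating the projected gradient itself.

> **Algorithm 1.** Given $K,N,\delta$, set $\alpha=\min\{1/4,\sqrt{p/(nK)}\}$ and $\eta=\alpha/V_d$. Let $x^1=0$ and let $\pi_0$ be uniform on $\Theta$. For $t=1,\dots,K$:
>
> 1. **Explore.** Take $2N$ probes of $\mathbb R^d$ at $x^t$. Let $G$ be the mean of the first $N$, and call the others $X_1,\dots,X_N$.
> 2. **Learn.** With $q_\theta=P_\theta(x^t)G$, set $\pi_t\propto\pi_{t-1}W_t$, where
> $$W_t(\theta)=e^{-N\eta\alpha\|q_\theta\|^2}\prod_{j=1}^N\big(1+\eta\langle X_j,q_\theta\rangle+\eta^2\langle X_j,q_\theta\rangle^2\big).$$
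> 3. **Search.** Draw $\theta^t\sim\pi_t$. Average $N$ new probes of the range of $P_{\theta^t}(x^t)$ at $x^t$. Project the average onto the ball of radius $L$ to obtain $\hat g^t$. Set $x^{t+1}=x^t-\hat g^t/\mu$.

**Theorem 1.** *Under (3), Algorithm 1 uses $T=6NK$ evaluations and satisfies*
$$\frac1K\sum_{t=1}^K\mathbb E\|\nabla f(x^t)\|^2\le C\left(\frac{\mu\Delta}K+\mu^2\delta^2+\zeta^2+\frac{nV_n}N+\frac{V_d\,(p+\sqrt{npK})}{NK}\right).$$

*Proof sketch.* The weight of $\theta^\star$ grows at a rate proportional to $\|\nabla f(x^t)\|^2$. The total weight grows at a rate bounded by the score of a candidate drawn *after* the update. That score is paid for by a decrease in $f$ during the search step. The share of $\theta^\star$ can grow by a factor of at most $e^p$ over the whole run, so $p$ is not paid again at each iterate. Appendix A.4 gives the full proof.

Take $\zeta\le\epsilon$ and
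$$K=\lceil\mu\Delta/\epsilon^2\rceil,\qquad\delta=\epsilon/\mu,\qquad N=\big\lceil\epsilon^{-2}\big(nV_n+V_d(p+\sqrt{npK})/K\big)\big\rceil.$$
The bound is then $O(\epsilon^2)$. For constant $L,\mu,\Delta$ and $\epsilon\le\min\{1,\sigma\}$, the number of evaluations is
$$T=O\Big(\sigma^2\big(n^2\epsilon^{-6}+d\sqrt{np}\,\epsilon^{-5}+dp\,\epsilon^{-4}\big)\Big).\tag{4}$$
Solving for $\epsilon^2$ gives (2). With shared noise, the same choices give $T=O(n\epsilon^{-4}+p\epsilon^{-2})$.

When there are many more iterations than $p$, it pays to explore only occasionally.

**Proposition 2.** *In the setting of (4), a variant of Algorithm 1 finds an $O(\epsilon)$-stationary point with probability at least $3/4$ using $O\big(\sigma^2(n^2\epsilon^{-6}+d\sqrt n\,p\,\epsilon^{-4})\big)$ evaluations.*

### 3.3 A Matching Lower Bound

In this section $L=\mu=\Delta=1$, $\zeta=0$, $1\le n\le d$, and $0<\epsilon\le\sigma\le1$. The noise is independent $\mathcal N(0,\sigma^2)$. Write $\ell=\log(2d/\epsilon)$. Algorithms know the family, may be randomized and adaptive, and may query and output any points.

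**Theorem 2.** *There is an absolute $c>0$ with the following property. For every integer $J$ with $1\le J\le c\min\{\epsilon^{-2},d/\ell,p/\ell\}$, there is a family of at most $e^p$ maps $\mathbb R^d\to\mathbb R^n$ such that every algorithm using at most*
$$c\,\sigma^2\epsilon^{-4}\min\big\{n^2J+d\sqrt{npJ}+dp,\ d^2J\big\}$$
*evaluations fails, with probability at least $1/3$, to output an $\epsilon$-stationary point of some admissible $f=g\circ r$ with $r$ in the family and $|f|\le1/2$. For $n=1$, we can take $g$ to be the identity and every map in the family to be an admissible objective.*

*Proof sketch.* The objective has $J$ stages that must be solved in order. Each stage hides a sign vector in one of about $e^{p/J}$ subspaces. We choose the subspaces so that the vector is as hard to find as a uniform one until about $p/J+\sqrt{np/J}$ nats of information have been collected. One evaluation yields $O(\epsilon^4/(d\sigma^2))$ nats. Appendix A.6 gives the full proof.

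**Corollary 1.** *Let $\epsilon$ be below an absolute constant, and let $\min\{d,p\}\ge\ell/\epsilon^2$. In the worst case over families, the number of evaluations needed to find an $\epsilon$-stationary point with probability $3/4$ is*
$$\Theta\Big(\sigma^2\min\big\{n^2\epsilon^{-6}+d\sqrt{np}\,\epsilon^{-5}+dp\,\epsilon^{-4},\ d^2\epsilon^{-6}\big\}\Big).$$
*In the setting of Section 3.1, it is $\Theta(\sigma^2\min\{dp\,\epsilon^{-4},d^2\epsilon^{-6}\})$.*

*Proof.* For the lower bounds, take $J=\lfloor c\epsilon^{-2}\rfloor$. For the upper bounds, output a uniformly random iterate and apply Markov's inequality to (4), to Proposition 1, or to plain random search (Lemma 2 with $P_t=I$). ∎

Each term of (4) dominates somewhere in this range. With $q=p\epsilon^2\le d$, the last term dominates for $n\le q$, the middle one for $q\le n\le(d^2q)^{1/3}$, and the first for larger $n$.

For smaller families, with $C\ell\le p\le\min\{d,\epsilon^{-2}\}$, take $J=\lfloor cp/\ell\rfloor$. This shows that the second term of Proposition 2 is optimal up to a factor $O(\sqrt\ell)$.

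**The bound must depend on the family.** Take $n=J=1$, $p=d$ and $\epsilon=\sigma=1/\log d$, with $d$ large. Clip the noise to $[-1/2,1/2]$. Then $|F|\le1$, and with probability $1-o(1)$ the clipping affects none of the first $O(d^2)$ evaluations. By Theorem 2, every method using $O(d^2)$ evaluations has mean squared gradient at least $1/(4\log^2d)$ on some instance. At $T=d^2$, the expression (1) is $O(d^{-1/6})$. So with independent noise, no algorithm attains (1) uniformly over families.

## 4 Implementation and Limitations

**Continuous families.** The iterates of Algorithm 1 stay in the ball of radius $KL/\mu$, so (3) is needed only there. Suppose that $\theta$ ranges over the unit ball of $\mathbb R^k$, that $g$ is $A$-Lipschitz, and that the Jacobian of $r$ is $A$-Lipschitz in $\theta$ throughout the ball of iterates. An $(\epsilon/A^2)$-net then satisfies (3) with $\zeta=\epsilon$ and has log-size at most $k\log(1+2A^2/\epsilon)$. This covers networks with smooth activations and needs no conditioning of the Jacobian. It does not directly cover ReLU networks.

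**Computation.** Our results count function evaluations. A direct implementation stores one weight per candidate, which is impractical for large families. The analysis of LMRS is also idealized, since it assumes exact minimization of a nonconvex training loss. We report no experiments.

**Scope.** Our learning step uses a sub-Gaussian parameter of the noise, where the constants of Sener and Koltun use both its range and its variance. Outside the range of Corollary 1, the upper bounds remain valid, but we do not prove that they are tight in every parameter.

## 5 Related Work

**Derivative-free optimization.** Probes go back to Flaxman et al. (2005). Without structure, the known upper bounds are $O(d^2\epsilon^{-6})$ for independent noise (see Akhavan et al., 2023) and $O(d\epsilon^{-4})$ for shared noise (Ghadimi and Lan, 2013).

**Low-dimensional structure.** Golovin et al. (2020) and El Bakkali et al. (2026) adapt to a fixed linear subspace. Yue et al. (2023) exploit a small effective dimension of the Hessian, which a nonlinear $r$ need not provide. Ryabchenko et al. (2026) use exact evaluations and externally supplied subspaces. Sel et al. (2023) study manifold search across a sequence of tasks.

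**Online model learning.** Dong et al. (2021) find local optima from exact evaluations at a cost governed by the complexity of a class containing the whole objective. Proposition 1 is a counterpart for noisy evaluations. Duong et al. (2025) combine online subspace selection with occasional full-dimensional exploration in multi-task linear bandits, and Proposition 2 uses the same kind of schedule. Our analysis draws on exponential weights (Cesa-Bianchi and Lugosi, 2006), the logarithmic influence function of Catoni (2012), and the analysis of Gibbs posteriors by Zhang (2006).

**Lower bounds.** Chains of hidden directions are standard for stationarity (Carmon et al., 2020). Xia and Yuan (2026) prove an $\Omega(d\epsilon^{-4})$ bound for unstructured problems with reusable samples, under a similar dimension condition. Our construction shares their use of chain coordinates, a gated workspace and a stagewise simulation. The additional task here is to make the objective factor through a small family of $n$-dimensional maps while keeping each stage hard.

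The form $q+\sqrt{nq}$ is familiar from chi-square tails (Laurent and Massart, 2000). Lemma 4 shows that adaptive measurements cannot beat it. Its first step is a coordinate-flipping argument in the style of Arias-Castro et al. (2013) and Shamir (2013).

## 6 Conclusion

Random search can learn a nonlinear manifold online and keep the leading term that it has when the manifold is known. The additional cost is $O(d\sqrt{np}\,\epsilon^{-5}+dp\,\epsilon^{-4})$ evaluations. For large $d$ and $p$, this cost is unavoidable up to the point where ignoring the manifold becomes optimal.

## Appendix A: Proofs

### A.1 The Gradient Estimator

*Proof of Lemma 1.* By the divergence theorem in the subspace (Flaxman et al., 2005), $\bar w=\mathbb E\,P\nabla f(x+\delta u)$, where $u$ is uniform in the unit ball of the subspace. This gives the first two claims.

We use two standard facts (Vershynin, 2018, Theorem 5.1.4 and Lemma 2.7.7). A centered $a$-Lipschitz function on the unit sphere of $\mathbb R^m$ has sub-Gaussian norm $\|\cdot\|_{\psi_2}\le Ca/\sqrt m$. Also, $\|AB\|_{\psi_1}\le\|A\|_{\psi_2}\|B\|_{\psi_2}$ for any random variables $A,B$.

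Write $\langle X,b\rangle=AB$, where
$$A=\frac{\sqrt m}{2\delta}\big(F(x+\delta s,\xi)-F(x-\delta s,\xi')\big),\qquad B=\sqrt m\,\langle s,b\rangle.$$
Then $\|B\|_{\psi_2}\le C\|b\|$. The noise-free part of $A$ is odd and $\sqrt mL$-Lipschitz in $s$, so its $\psi_2$ norm is at most $CL$. The noise part has $\psi_2$ norm at most $C\sqrt m\,\sigma/\delta$. With shared noise, conditioning on $\xi$ gives $\|A\|_{\psi_2}\le CL$ directly.

Hence $\kappa:=\|\langle X,b\rangle\|_{\psi_1}\le C(L+\sqrt m\,\sigma/\delta)\|b\|$. Such a variable has second moment at most $C\kappa^2$. Its centered version has exponential moment at most $e^{C\kappa^2}$ whenever $C\kappa^2\le1$ (Vershynin, 2018, Proposition 2.7.1). ∎

### A.2 Preliminary Results

Write $w_t=\nabla f(x^t)$, and let $\bar w_t$ be the mean of a probe of $\mathbb R^d$ at $x^t$. Let $\mathbb E_t$ denote expectation given everything before the probes of step $t$. Define the score
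$$Q_t(\theta)=\|P_\theta(x^t)\bar w_t\|^2.$$
By (3) and Lemma 1,
$$\|w_t\|^2\le3Q_t(\theta^\star)+3\mu^2\delta^2+3\zeta^2.\tag{5}$$

Consider any update $\pi_t=\pi_{t-1}W_t/Z_t$ with positive weights, where $Z_t=\sum_\theta\pi_{t-1}(\theta)W_t(\theta)$. Since $\pi_0(\theta^\star)\ge e^{-p}$ and $\pi_K(\theta^\star)\le1$,
$$\sum_{t=1}^K\log W_t(\theta^\star)\le p+\sum_{t=1}^K\log Z_t.\tag{6}$$

**Lemma 2.** *Run the search step of Algorithm 1 with any orthogonal projections $P_t$ of rank at most $n$, each chosen before that step's search probes. Then*
$$\sum_{t=1}^K\mathbb E\|P_t\bar w_t\|^2\le4\mu\Delta+4K\mu^2\delta^2+2KnV_n/N.$$

*Proof.* The vector $\hat g^t$ lies in the range of $P_t$, so smoothness gives
$$f(x^{t+1})-f(x^t)\le-\frac{\langle P_tw_t,\hat g^t\rangle}\mu+\frac{\|\hat g^t\|^2}{2\mu}=\frac{\|\hat g^t-P_tw_t\|^2-\|P_tw_t\|^2}{2\mu}.$$
Since $\|P_tw_t\|\le L$, projecting onto the ball does not increase the distance to $P_tw_t$. Lemma 1 therefore gives $\mathbb E\|\hat g^t-P_tw_t\|^2\le\mu^2\delta^2+nV_n/N$. Sum over $t$, and use $\|P_t\bar w_t\|^2\le2\|P_tw_t\|^2+2\mu^2\delta^2$. ∎

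### A.3 Proof of Proposition 1

Let $\eta=1/(8V_d)$ and $b_{t,\theta}=\nabla f_\theta(x^t)-\bar w_t$. Up to a factor independent of $\theta$, the update uses the weights
$$W_t(\theta)=\exp\big(2\eta\langle X-\bar w_t,b_{t,\theta}\rangle-\eta\|b_{t,\theta}\|^2\big).$$
Since $\|b_{t,\theta}\|\le2L$, we have $V_d\|2\eta b_{t,\theta}\|^2=\eta\|b_{t,\theta}\|^2/2\le1/4$. By Lemma 1,
$$\mathbb E_tW_t(\theta)\le e^{-\eta\|b_{t,\theta}\|^2/2}\le1-\eta\|b_{t,\theta}\|^2/4.$$
Also, $\mathbb E_t\log W_t(\theta^\star)=-\eta\|b_{t,\theta^\star}\|^2\ge-\eta(\mu\delta+\zeta)^2$. Taking expectations in (6) and using $\log Z_t\le Z_t-1$ gives
$$\sum_t\mathbb E\sum_\theta\pi_{t-1}(\theta)\|b_{t,\theta}\|^2\le32pV_d+4K(\mu\delta+\zeta)^2.$$
By the choice of $x^t$, we have $\|w_t\|\le2\mu\delta+\|\sum_\theta\pi_{t-1}(\theta)b_{t,\theta}\|$. Jensen's inequality completes the proof. ∎

### A.4 Proof of Theorem 1

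We first bound the weights in a single step and then combine these bounds with Lemma 2. Put $\lambda=N\eta$.

**Lemma 3.** *For every $\theta$,*
$$\mathbb E_tW_t(\theta)\le e^{2\lambda Q_t(\theta)},\qquad\mathbb E_t\log W_t(\theta)\ge\tfrac\lambda2Q_t(\theta)-2n\alpha^2.$$

*Proof.* We drop $t$ and $\theta$ from the notation. The factors $1+u+u^2$ in $W$ are positive, and they are independent given $G$. Since $\eta V_d=\alpha$,
$$\mathbb E[W\mid G]\le e^{-\lambda\alpha\|q\|^2}\big(1+\eta\langle\bar w,q\rangle+\eta\alpha\|q\|^2\big)^N\le e^{\lambda\langle P\bar w,G\rangle}.$$
Apply Lemma 1 to each of the $N$ probes in $G$, with $b=\eta P\bar w$. This is allowed because $V_d\|b\|^2\le\alpha^2L^2/V_d\le1$. We obtain $\mathbb EW\le e^{\lambda(1+\alpha)Q}$, which proves the first claim.

For the second claim, note that $(1+u+u^2)(1-u+u^2)\ge1$. Therefore
$$\log(1+u+u^2)\ge-\log(1-u+u^2)\ge u-u^2.$$
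Moreover, $\mathbb E\langle\bar w,q\rangle=Q$ and $\mathbb E\|q\|^2\le Q+nV_d/N$. Using $\alpha\le1/4$,
$$\mathbb E\log W\ge\lambda Q-2\lambda\alpha\,(Q+nV_d/N)\ge\tfrac\lambda2Q-2n\alpha^2.\qquad∎$$

By Jensen's inequality and the update rule,
$$Z_t\exp\Big(-2\lambda\sum_\theta\pi_t(\theta)Q_t(\theta)\Big)\le Z_t\sum_\theta\pi_t(\theta)e^{-2\lambda Q_t(\theta)}=\sum_\theta\pi_{t-1}(\theta)W_t(\theta)e^{-2\lambda Q_t(\theta)}.$$
Both $\pi_{t-1}$ and $Q_t$ are fixed under $\mathbb E_t$, so by Lemma 3 the right side has conditional mean at most one. Its logarithm therefore has nonpositive mean. Since $\theta^t\sim\pi_t$, we get
$$\mathbb E\log Z_t\le2\lambda\,\mathbb EQ_t(\theta^t).$$

Insert this and the second claim of Lemma 3 into (6):
$$\sum_t\mathbb EQ_t(\theta^\star)\le4\sum_t\mathbb EQ_t(\theta^t)+\frac{V_d}N\Big(\frac{2p}\alpha+4nK\alpha\Big).$$
By the choice of $\alpha$, the last bracket is at most $8p+6\sqrt{npK}$. Lemma 2 with $P_t=P_{\theta^t}(x^t)$ bounds the sum on the right. Apply (5) and divide by $K$. ∎

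### A.5 Proof of Proposition 2

Keep $K=\lceil\mu\Delta/\epsilon^2\rceil$ and $\delta=\epsilon/\mu$, and let $A\ge10$ be a large absolute constant. If $K\le Ap$, the claim follows from Theorem 1 and Markov's inequality. Otherwise put $\beta=Ap/K<1$.

At step $t$, draw $\theta^t\sim\pi_{t-1}$ and perform the search step with $N=\lceil nV_n/\epsilon^2\rceil$. Lemma 2 gives $\sum_t\mathbb EQ_t(\theta^t)\le10K\epsilon^2$.

Independently, with probability $\beta$, explore at $x^t$ as follows. Form two independent means $G,G'$, each of $\lceil\sqrt nV_d/\epsilon^2\rceil$ probes of $\mathbb R^d$. Set $W_t(\theta)=2$ if
$$\hat Q(\theta):=\langle P_\theta(x^t)G,G'\rangle\ge A\epsilon^2.$$
In all other cases, including steps without exploration, set $W_t(\theta)=1$.

The covariance $\Sigma$ of $P_\theta(x^t)G$ has rank at most $n$ and norm at most $\epsilon^2/\sqrt n$. Hence $\hat Q$ has mean $Q_t$ and variance
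$$2\bar w_t^\top\Sigma\bar w_t+\operatorname{tr}\Sigma^2\le2Q_t\epsilon^2+\epsilon^4.$$
In particular, $\mathbb E_t|\hat Q|\le Q_t+\epsilon^2$. Markov's inequality gives
$$\sum_t\mathbb E\log Z_t\le\sum_t\mathbb E(Z_t-1)\le\beta\sum_t\frac{\mathbb EQ_t(\theta^t)+\epsilon^2}{A\epsilon^2}\le11p.$$

If $Q_t(\theta^\star)\ge2A\epsilon^2$, Chebyshev's inequality shows that an exploration doubles the weight of $\theta^\star$ with probability at least $1-4/A-1/A^2\ge1/2$. So (6) yields
$$\frac1K\sum_t\Pr\big(Q_t(\theta^\star)\ge2A\epsilon^2\big)\le\frac{24}{A\log2}\le\frac18$$
for $A$ large enough. By (5), a uniformly random iterate is $O(\epsilon)$-stationary with probability at least $7/8$.

Abort if more than $8Ap$ explorations are requested, which has probability at most $1/8$. The total cost is $O(\epsilon^{-2}(nKV_n+\sqrt n\,pV_d))$, as claimed. ∎

### A.6 Proof of Theorem 2

We first analyze a single stage. We then build an objective with $J$ stages, show that their costs add, and choose the parameters.

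#### A.6.1 Hiding a Vector in a Few Subspaces

Consider a game with a hidden $v\in\{\pm1\}^D$. In rounds $i=1,\dots,N$, a player adaptively picks $a_i,b_i\in[-1,1]^D$ and then observes
$$Y_i=\langle v,a_i\rangle/D+\mathcal N(0,s^2),$$
with fresh noise. The player *hits* if $\langle v,b_i\rangle>D/8$ for some $i$.

**Lemma 4.** *Let $k\ge1$ be an integer, and suppose that $\tau\ge1$, $N\le s^2D\tau$ and $20Ne^{40\tau}\le e^{D/128}$. There is a list $\mathcal U$ of $D\times k$ matrices, whose rows are signed standard basis vectors, with*
$$|\mathcal U|\le CND^3\exp\big(C\min\{\tau,\tau^2/k\}\big)$$
*and the following property. If $v=Uz$, with $U\in\mathcal U$ and $z\in\{\pm1\}^k$ independent and uniform, then every player hits with probability at most $1/4$. The same conclusion holds if $v$ is uniform on $\{\pm1\}^D$.*

*Proof.* The list will not depend on the player, so it suffices to treat deterministic players.

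*Step 1: the uniform prior $\nu_0$.* Let $\phi_v$ be the density of $Y=(Y_1,\dots,Y_N)$ given $v$. Put $\bar\phi=\mathbb E_{\nu_0}\phi_v$ and $\Lambda(v,Y)=\phi_v(Y)/\bar\phi(Y)$. Let $v^{(j)}$ be $v$ with coordinate $j$ flipped. A flip changes each conditional mean by at most $2/D$, so the chain rule gives
$$\mathrm{KL}(\phi_v\|\phi_{v^{(j)}})\le2N/(D^2s^2).$$
By independence of the coordinates and convexity of KL,
$$\mathbb E\log\Lambda=I(v;Y)\le\sum_jI(v_j;Y\mid v_{-j})\le\frac12\sum_j\mathbb E\,\mathrm{KL}(\phi_v\|\phi_{v^{(j)}})\le\tau.$$

The negative part of $\log\Lambda$ has mean at most $1/e$, because $u\log(1/u)\le1/e$. Its positive part thus has mean at most $2\tau$, and $\Pr(\Lambda>e^{40\tau})\le1/20$.

If $Y\sim\bar\phi$ were independent of $v$, Hoeffding's inequality would bound the probability of a hit by $Ne^{-D/128}$. Changing measure,
$$\Pr(\text{hit},\ \Lambda\le e^{40\tau})\le e^{40\tau}Ne^{-D/128}\le1/20.$$
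So the event $\mathcal G=\{\text{no hit},\ \Lambda\le e^{40\tau}\}$ has probability at least $0.9$ under $\nu_0$.

*Step 2: choosing the list.* Let $\mathcal E$ consist of all subsets of the cube defined by at most $N+2$ polynomial inequalities of degree at most two. Sets defined by one such inequality have VC dimension $O(D^2)$. Sauer's lemma therefore gives $\log|\mathcal E|\le CND^3$. Put $t=44\tau$. We find a list for which the law $\nu$ of $Uz$ satisfies
$$\nu(E)\ge0.9\,\nu_0(E)-e^{-t}\qquad\text{for all }E\in\mathcal E.\tag{7}$$

Only sets with $\nu_0(E)\ge e^{-t}$ matter. Fix one. Let $U$ have independent rows, each uniform among the $2k$ signed basis vectors, and put $X=\Pr_z(Uz\in E)$. Then $\mathbb EX=\nu_0(E)$.

For fixed $z,z'$, the vectors $Uz$ and $Uz'$ are uniform on the cube. Their coordinate pairs are independent, each with correlation $\rho=\langle z,z'\rangle/k$. For such a pair $(v,v')$ with $\rho\ge0$, two-function hypercontractivity (O'Donnell, 2014, Chapters 9–10) states that
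$$\mathbb E\,h_1(v)h_2(v')\le\|h_1\|_{1+\rho}\|h_2\|_{1+\rho}$$
for all real functions $h_1,h_2$. For $\rho<0$, apply this to $(v,-v')$. In both cases,
$$\Pr_U(Uz\in E,\ Uz'\in E)\le\nu_0(E)^{2/(1+|\rho|)}\le\nu_0(E)^2e^{2t|\rho|}.$$
For independent uniform $z,z'$, the correlation $\rho$ is a mean of $k$ independent signs. Averaging gives $\mathbb EX^2\le B(\mathbb EX)^2$, where $B=\min\{e^{2t},2e^{2t^2/k}\}$.

Since $X\ge0$, we have $\mathbb Ee^{-uX}\le\exp(-u\mathbb EX+u^2\mathbb EX^2/2)$ for $u\ge0$. So the mean of $M$ independent copies of $X$ falls below $0.9\,\mathbb EX$ with probability at most $e^{-M/(200B)}$. For $M>200B\log|\mathcal E|$, a union bound shows that some list of $M$ matrices satisfies (7).

*Step 3: changing the prior.* Fix $Y$. All $a_i,b_i$ are then fixed, and $\log\Lambda(v,Y)$ is quadratic in $v$. Hence, for $u>0$, the set
$$E_{Y,u}=\{v:(v,Y)\in\mathcal G,\ \Lambda(v,Y)>u\}$$
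belongs to $\mathcal E$. Keeping $\Lambda$, $\bar\phi$ and $\mathcal G$ as defined in Step 1, we have
$$\Pr_\nu(\mathcal G)=\mathbb E_{Y\sim\bar\phi}\int_0^{e^{40\tau}}\nu(E_{Y,u})\,du,$$
and the same identity holds for $\nu_0$. By (7),
$$\Pr_\nu(\mathcal G)\ge0.9\Pr_{\nu_0}(\mathcal G)-e^{-4\tau}\ge0.81-e^{-4}>3/4.\qquad∎$$

#### A.6.2 The Hard Objective

In any dimension $a$, for $v\in\{\pm1\}^a$ and $y\in\mathbb R^a$, put $\omega=\sqrt a\,y$ and define
$$B(y)=\frac1a\sum_i\cos\omega_i,\qquad S_v(y)=\frac1a\sum_iv_i\sin\omega_i,\qquad R_v(y)=\frac1a\sum_iv_i\sin2\omega_i.$$
Let $H_v=B+S_v$. The values, gradients and Hessians of these four functions have norm at most $4$, and $|H_v|\le2$. Moreover,
$$\|\nabla H_v\|^2=\frac1a\sum_i(v_i\cos\omega_i-\sin\omega_i)^2=1-R_v.\tag{8}$$

Fix a smooth $\Gamma:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/8]$ and $1$ on $[1/4,\infty)$. Let $\gamma,h\in(0,1/8]$ be absolute constants, chosen below. Fix a smooth, compactly supported $\chi$ with $\chi(t)=t$ for $|t|\le h$ and $|\chi|\le2h$.

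The variables are $x=(x_1,\dots,x_J)\in(\mathbb R^m)^J$ and $y\in\mathbb R^D$. Stage $j$ has a key $e_j\in\{\pm1\}^m$ and a secret $v_j=U_jz_j\in\{\pm1\}^D$, with $z_j\in\{\pm1\}^k$. Define
$$u_j=R_{e_j}(x_j),\qquad M_j=(1-\Gamma(u_j))\,\chi(S_{e_j}(x_j)),$$
$$\mathcal B_j=\{u\in\mathbb R^J:u_i\ge3/4\text{ for }i<j,\ u_j\le1/4\},$$
$$A_j=1-\Gamma\big(16\operatorname{dist}(u,\mathcal B_j)^2\big),\qquad\tilde A_j=1-\Gamma\big(8\operatorname{dist}(u,\mathcal B_j)^2\big).$$

The boxes $\mathcal B_j$ are at distance at least $1/2$ from each other. The function $\tilde A_j$ vanishes beyond distance $1/\sqrt{32}<1/4$ from $\mathcal B_j$. So every point has a neighborhood on which at most one $\tilde A_j$ is nonzero. Also, $\tilde A_j=1$ wherever $A_j\ne0$.

The unscaled objective is
$$\Phi(x,y)=\sum_{j=1}^J\big(H_{e_j}(x_j)-M_j\big)+\sum_{j=1}^JA_j\big(\gamma H_{v_j}(y)+\Gamma(R_{v_j}(y))M_j\big).$$
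The term $M_j$ masks key $j$. The mask is lifted when stage $j$ is active and $R_{v_j}(y)$ is large.

**Lemma 5.** *For suitable absolute constants $\gamma,h,C_1$:*

1. *$|\Phi|\le C_1J$, $\|\nabla\Phi\|\le C_1\sqrt J$, and $\Phi$ is $C_1$-smooth.*
2. *If $u_J<1/4$, then $\|\nabla\Phi\|\ge\gamma/4$.*
3. *$\Phi=g\circ r$, where $g$ is smooth and $r$ is a $C^1$ map into $\mathbb R^{2k+4}$ determined by $(e_j,U_j)_{j\le J}$.*

*Proof.* (1) The first sum is separable over the blocks $x_j$, and each term has bounded value, gradient and Hessian.

The map $x\mapsto u$ has a block-diagonal Jacobian, which is bounded and Lipschitz in operator norm by absolute constants. The squared distance to a closed convex set has a $2$-Lipschitz gradient, whose norm is twice the distance. So each $A_j$ has a bounded, Lipschitz gradient, with constants independent of $J$, $\gamma$ and $h$.

Locally, the second sum has at most one nonzero term. That term is built from boundedly many bounded functions with bounded, Lipschitz gradients. A uniform local Lipschitz bound on the gradient is also a global one.

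(2) Suppose first that some $u_i\in[1/4,3/4]$. Then $M_i$ and its gradient vanish, and $\|\nabla H_{e_i}\|\ge1/2$ by (8). The only other contribution to $\nabla_{x_i}\Phi$ comes from differentiating a single $A_j$. Hence
$$\|\nabla_{x_i}\Phi\|\ge1/2-C(\gamma+h).$$

Otherwise, let $j$ be the first index with $u_j<1/4$. Then $u$ lies in the interior of $\mathcal B_j$, so locally $A_j=1$ and all other $A_i$ vanish. If $R_{v_j}(y)\le1/4$, then (8) gives
$$\|\nabla_y\Phi\|\ge\gamma/2-Ch.$$
If $R_{v_j}(y)>1/4$, the two copies of $M_j$ cancel, and $\|\nabla_{x_j}\Phi\|=\|\nabla H_{e_j}\|\ge1/2$.

Here $C$ does not depend on $\gamma$ or $h$. Choose $\gamma$ small, then $h$ small relative to $\gamma$, and finally $C_1$.

(3) With $\omega=\sqrt D\,y$ and sines taken coordinatewise, let
$$r_1=\sum_j(H_{e_j}(x_j)-M_j)+\gamma B(y)\sum_jA_j,\qquad r_2=\sum_jA_j,$$
$$(r_3,r_4,r_5,r_6)=\sum_j\tilde A_j\cdot\Big(j,\ M_j,\ \tfrac1DU_j^\top\sin\omega,\ \tfrac1DU_j^\top\sin2\omega\Big).$$
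Pick a smooth curve $z:\mathbb R\to\mathbb R^k$ with $z(j)=z_j$, and set
$$g(r)=r_1+r_2\big(\gamma\langle z(r_3),r_5\rangle+r_4\,\Gamma(\langle z(r_3),r_6\rangle)\big).$$
If all $A_j$ vanish, then $g(r)=r_1=\Phi$. If $A_j\ne0$, then $r_3=j$, $r_4=M_j$, and the two inner products equal $S_{v_j}(y)$ and $R_{v_j}(y)$. Again $g(r)=\Phi$. ∎

#### A.6.3 Adding the Costs of the Stages

**Lemma 6.** *Draw all keys uniformly and all secrets from one of the priors in Lemma 4, independently. Suppose that $3J^2Ne^{-mh^2/2}\le1/6$. Let an algorithm make at most $JN/2-1$ evaluations of $\Phi$ with independent $\mathcal N(0,s^2)$ noise. Then its output has $\|\nabla\Phi\|\ge\gamma/4$ with probability at least $1/3$.*

*Proof.* Call a point *blind to key $i$* if $|S_{e_i}(x_i)|\le h$ and $u_i\le1/8$. At such a point, $M_i=S_{e_i}(x_i)$ and $H_{e_i}(x_i)-M_i=B(x_i)$.

If a point is blind to all keys $i\ge j$, then $A_i=0$ for $i>j$, and $A_j$ equals
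$$\bar A_j=1-\Gamma\Big(16\sum_{i<j}(3/4-u_i)_+^2\Big).$$
At such a point, $\Phi$ therefore equals
$$\Phi_j=\Psi_j+\bar A_j\big(\gamma S_{v_j}(y)+\Gamma(R_{v_j}(y))S_{e_j}(x_j)\big).$$
Here $\Psi_j$ consists of the terms of $\Phi$ with index below $j$, plus $\sum_{i\ge j}B(x_i)+\gamma\bar A_jB(y)$. The functions $\Psi_j$ and $\bar A_j$ are determined by $(e_i,v_i)_{i<j}$.

Treat the output as a further query, repeated indefinitely, and run the algorithm in the following simulation. Start in stage $1$. In stage $j$, answer each query with $\Phi_j$ plus noise. End the stage just after answering its first query with $R_{v_j}(y)>1/8$. Stop when stage $J$ ends.

*Most stages are long.* Condition on the past at the start of stage $j$, including the earlier keys and secrets. Then $v_j$ still has its prior law. Before the last query of the stage, $\Gamma(R_{v_j}(y))=0$. After subtracting $\Psi_j$, the stage is thus the game of Lemma 4 up to the first hit, with
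$$a=\gamma\bar A_j\sin\omega,\qquad b=\sin2\omega.$$
So the stage ends within $N$ queries with probability at most $1/4$. By Markov's inequality, with probability at least $1/2$, at most $J/2$ stages end this quickly. On that event, stage $J$ does not end during the first $JN/2$ queries.

*Keys are not guessed.* Fix all randomness except $e_i$. Every query issued in stages $1,\dots,i$ is then determined, since the first answer that can involve $e_i$ is the last answer of stage $i$. By Hoeffding's inequality, each such query fails to be blind to key $i$ with probability at most $3e^{-mh^2/2}$. The union over all keys and the first $JN/2$ queries has probability at most $1/6$.

With probability at least $1/3$, both favorable events occur. All answers before the output then agree with those of $\Phi$ under the same noise, so the real and simulated runs have the same output. That output is blind to key $J$, and Lemma 5(2) applies. ∎

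#### A.6.4 Scaling and Choice of Parameters

Put $\varrho=8C_1\epsilon/\gamma$ and $f(\cdot)=(\varrho^2/C_1)\,\Phi(\cdot/\varrho)$. Then $f$ is $1$-smooth. Since $J\le c\epsilon^{-2}$, it is $1$-Lipschitz and satisfies $|f|\le1/2$ for small $c$. Where $\|\nabla\Phi\|\ge\gamma/4$, the gradient of $f$ has norm at least $2\epsilon$.

Noise of variance $\sigma^2$ on $f$ corresponds to noise of variance
$$s^2=C_1^2\sigma^2/\varrho^4=\Theta(\sigma^2\epsilon^{-4})$$
on $\Phi$. Since $\epsilon\le\sigma\le1$, we have $1\le s^2\le C\epsilon^{-4}$ for small $c$.

Let $q=\min\{p/J,d\}$, so that $q\ge\ell/c$. The minimum in Theorem 2 is at most $J(n^2+d\sqrt{nq}+dq)$. Put
$$k=\max\{1,\lfloor(n-4)/2\rfloor\}\ge n/7,$$
and let $c_2$ be a small absolute constant. We use one of two choices.

- **First choice.** Take $D=\lceil d/2\rceil$, $\tau=c_2(q+\sqrt{kq})$, and the list of Lemma 4. Then $\tau\le4c_2D$. Considering $q\ge k$ and $q<k$ separately gives $\min\{\tau,\tau^2/k\}\le4c_2q$.
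- **Second choice, used only if $n^2>dq$.** In this case $n>q\ge\ell/c$. Take $D=k$, $\tau=c_2D$ and $\mathcal U=\{I\}$, so that the secrets are uniform.

In both cases set $N=\lfloor s^2D\tau\rfloor$, so that $\log(JND)=O(\ell)$. Some $m=O(\ell)$ therefore meets the condition of Lemma 6. Choose $c_2$ small and then $c$ small. The conditions of Lemma 4 now hold, because $D\ge\ell/(7c)$ and $1\le\tau\le4c_2D$. Also, $Jm+D\le d$. We let $f$ ignore the remaining coordinates.

If $n\ge6$, then $2k+4\le n$. The family consists of the rescaled maps of Lemma 5(3), padded with zeros. If $n\le5$, then $k=1$. In that case the family consists of the functions $f$ themselves, padded with zeros, and $g$ is the first coordinate. Either way, the logarithm of the size of the family is at most
$$J\big((m+1)\log2+\log|\mathcal U|\big)\le J(C\ell+Cc_2q)\le Jq\le p.$$

By Lemma 6 and averaging over the random instance, every algorithm with at most $JN/2-1$ evaluations fails on some fixed instance with probability at least $1/3$. The first choice gives
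$$JN=\Omega\big(\sigma^2\epsilon^{-4}Jd(q+\sqrt{nq})\big),$$
which suffices when $n^2\le dq$. When $n^2>dq$, the second choice gives $JN=\Omega(\sigma^2\epsilon^{-4}Jn^2)$, and we use whichever choice gives the larger value. Decreasing $c$ once more proves Theorem 2. ∎
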